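# A Cost-Independent Iteration Bound for Following the Quadratic Penalty Pathways in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pınar (Ref. 1) proved that a Newton continuation algorithm for the quadratic penalty function solves a linear program in finitely many iterations, without bounding their number. This paper supplies bounds for solvable programs in standard form with full row rank and a nonzero right-hand side. Degeneracy is allowed. We keep the penalty function and the form of the linear systems, and change the active-set test, the range of the line search, and the reduction rule. Given a feasible vertex and a lower bound on one distance determined by the constraints, the algorithm finds the least-norm primal solution and a dual solution exactly. The number of linear systems is polynomial in the dimension and two condition numbers of the constraints, independently of the cost vector. For integer data we also bound the original algorithm, under restrictions on its starting point and reduction step. Both bounds are polynomial for totally unimodular matrices with polynomially bounded integer right-hand sides. The first is also polynomial for Markov decision problems with a fixed discount factor. In general, the condition numbers can be exponentially large.

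**Key Words.** Quadratic penalty functions, linear programming, Newton's method, piecewise-linear paths, least-norm solutions, iteration bounds.

## 1. Introduction

In Ref. 1, Pınar studied the pair of linear programs

$$\text{(P)}\quad \min\ c^Tx \quad\text{s.t. } Ax=b,\ x\ge 0,$$

$$\text{(D)}\quad \max\ -b^Ty\quad\text{s.t. } r(y):=A^Ty+c\ge 0,$$

where $A$ is $m\times n$, through the penalty function

$$H(y,t)=t\,b^Ty+\tfrac12\|r(y)_-\|^2,\qquad t>0. \tag{1}$$

Here $v_+=\max\{v,0\}$ and $v_-=\max\{-v,0\}$. Vector norms are Euclidean and matrix norms are spectral. The minimizers of $H$ form piecewise-linear paths that end in the solution set of (D). Building on Refs. 2–4, Pınar alternated a Newton method for minimizing $H$ with reductions of $t$. Every linear system has a matrix $AWA^T$, with $W$ diagonal and binary. Theorem 3.3 of Ref. 1 states that this process reaches a primal-dual optimal pair in finitely many iterations.

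Newton methods for this and related functions have since been developed in Refs. 5–8. For polytopes, González-Sanz and Nutz (Ref. 9) found the exact value of $t$ below which the associated primal point is optimal. To our knowledge, this literature contains no polynomial worst-case bound on the total number of Newton steps needed for an exact solution, even for the assignment problem.

We assume throughout that $A$ has rank $m$, that $b\neq0$, and that (P) has an optimal solution. The least-norm optimal solution is denoted by $x^*$. Dividing $A$ and $b$ by a common factor, we also assume that $\|A\|\le1$. Arithmetic is exact. Define:

- $\chi$, the largest norm of the inverse of a primal feasible basis matrix;
- $\gamma$, the largest norm of a vertex of the feasible set of (P);
- $\delta$, the least distance from $b$ to a cone that is generated by a subset of the columns of $A$ and does not contain $b$.

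None of these depends on $c$. We have $\chi\ge1$ and, since the empty subset generates $\{0\}$, also $0<\delta\le\|b\|\le\gamma$.

Our main result is Theorem 3.2. Suppose that a feasible vertex and a number $\delta_0\in(0,\delta]$ are given, and put $\omega=\gamma/\delta_0$. A modified penalty algorithm then finds $x^*$ and a solution of (D) after solving

$$O\big(n^3\chi^4\omega\log^2(2n\chi\omega)\big) \tag{2}$$

linear systems with matrices $AWA^T$. Theorem 4.1 treats the original Newton method and reduction cases of Ref. 1 on integer data, with a prescribed start and a safeguarded reduction. That bound uses all bases and depends on $\log\|c\|$.

The closest earlier result that we know is due to Fujishige, Kitahara, and Végh (Ref. 10). They bound active-set methods for nonnegative least squares by a polynomial in the dimension and a circuit imbalance measure. Their problem has no separate linear cost and no penalty parameter. Cost-independent bounds for the simplex method were given by Ye (Ref. 11) and by Kitahara and Mizuno (Ref. 12). Cole et al. (Ref. 13) compute approximate solutions by a first-order method whose rate is governed by circuit imbalance.

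Several of our tools are borrowed. Settling one index at a time by a proximity argument goes back to Tardos (Ref. 14) and is used in Refs. 10–12. Termination through growth of the active set appears in Han (Ref. 15) and in Ref. 1. Active-set tolerances that vanish with the residual were used by Bertsekas (Ref. 16). Theorem 2.1 is an error bound of Hoffman type (Ref. 17), and an inequality of the same form for continuous optimal transport is proved in Ref. 18. What we add is a cost-independent neighborhood of the paths in which Newton's method is exact after a bounded number of steps, and a reduction rule that stays in this neighborhood and stops a bounded number of times.

## 2. A Neighborhood of the Pathways

For $J\subseteq\{1,\dots,n\}$, let $W_J$ be the binary diagonal matrix with ones on $J$. Put $A_J=AW_J$ and $v_J=W_Jv$. We denote the columns of $A$ by $a_i$ and the pseudoinverse of $A_J$ by $A_J^+$. Let

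$$u(y)=r(y)_-,\qquad I(y)=\{i: r_i(y)\le0\}.$$

The function $H(\cdot,t)$ is convex, and its gradient

$$g(y,t)=tb-Au(y)$$

is Lipschitz with constant 1. Arguments are omitted when no confusion can arise.

### 2.1. Duality Estimates

For every $x$ feasible in (P), we have $b^Ty+c^Tx=x^Tr(y)$. Therefore

$$H(y,t)+t\,c^Tx+\tfrac12t^2\|x\|^2=\tfrac12\|u(y)-tx\|^2+t\,x^Tr(y)_+ . \tag{3}$$

Thus the convex piecewise-quadratic function $H(\cdot,t)$ is bounded below and attains its minimum. We measure the error of $y$ by

$$e(y,t)=\big(2H(y,t)-2\min H(\cdot,t)\big)^{1/2}.$$

Let $x_t$ be the unique minimizer of $c^Tx+\frac t2\|x\|^2$ over the feasible set of (P). Parts (i) and (iii) below are classical (Ref. 2).

**Lemma 2.1.**

(i) A point $y$ minimizes $H(\cdot,t)$ if and only if $u(y)/t$ is feasible in (P). In that case $u(y)=tx_t$.

(ii) We have $\|g\|\le e$. If $x$ is feasible and $J$ contains the supports of $x$ and $u(y)$, then

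$$e(y,t)\le\|(r(y)+tx)_J\|. \tag{4}$$

(iii) We have $\|x_t\|\le\|x^*\|\le\gamma$. If $x_t$ solves (P), then $x_t=x^*$.

**Proof.** The equivalence in (i) restates $g=0$. For a minimizer $y$, the right side of (3) is nonnegative for all feasible $x$ and vanishes at $x=u/t$. Hence $u/t=x_t$.

It follows that $e^2/2$ equals the right side of (3) at $x=x_t$, and is at most its value at any other feasible $x$. The first fact gives $\|g\|=\|A(tx_t-u)\|\le e$. The second gives (4), because

$$(u_i-tx_i)^2+2tx_i(r_i)_+\le(r_i+tx_i)^2,$$

and the left side is zero for $i\notin J$.

For (iii), compare the objective values of $x_t$ and $x^*$ in the problem defining $x_t$, and use $c^Tx_t\ge c^Tx^*$. This gives $\|x_t\|\le\|x^*\|$. Finally, $\|x^*\|\le\gamma$ because some vertex is optimal. □

### 2.2. An Error Bound near the Paths

Call $J$ *feasible* if $b$ lies in the cone generated by the columns of $A_J$.

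**Lemma 2.2.** If $J$ is feasible, the nonzero singular values of $A_J$ lie in $[1/\chi,1]$.

**Proof.** By Carathéodory's theorem, $J$ contains a feasible set of independent columns. Extend it to a maximal independent subset of $J$, and then to a basis of $A$. The basis matrix $B$ is feasible. If $v\in\operatorname{range}A_J$, then $B^{-1}v$ represents $v$ using only columns in $J$. Hence $\|A_J^+v\|\le\|B^{-1}v\|\le\chi\|v\|$. The upper bound follows from $\|A\|\le1$. □

**Theorem 2.1.** If $\|g(y,t)\|<t\delta$, then $I(y)$ is feasible and $e(y,t)\le\chi\|g(y,t)\|$. In particular, both conclusions hold when $e(y,t)<t\delta$.

**Proof.** Put $I=I(y)$. The point $Au/t$ lies in the cone of $A_I$, at distance less than $\delta$ from $b$. So $I$ is feasible.

Let $v$ be the vector nearest to $u$ among those with $v\ge0$, $v=v_I$, and $Av=tb$. By the optimality conditions, there is a $w$ such that

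$$s_i:=v_i-u_i-a_i^Tw\ge0,\qquad s_iv_i=0\qquad(i\in I).$$

The vectors $w\in\operatorname{range}A_I$ with this property form a nonempty polyhedron containing no line. Choose $w$ to be a vertex of it. Then the columns indexed by $K=\{i\in I:s_i=0\}$ span $\operatorname{range}A_I$. The set $K$ contains the support of $v$, so it is feasible. Lemma 2.2 gives

$$\|w\|\le\chi\|A_K^Tw\|\le\chi\|v-u\|.$$

Consequently,

$$\|v-u\|^2=w^Tg-\sum_{i\in I}s_iu_i\le\chi\|v-u\|\,\|g\|.$$

By (4) with $x=v/t$ and $J=I$, we obtain $e\le\|v-u\|\le\chi\|g\|$. □

Only Lemma 2.1(iii) uses the solvability of (P). The other results of this section, and those of Section 3.1, hold for every cost vector.

## 3. Modified Dual Penalty Algorithm

The algorithm alternates two procedures. The first turns a point with $e(y,t)<t\delta$ into an exact minimizer. The second starts from a minimizer and either solves (P) and (D) or returns a pair $(y',t')$ with $t'<t$ and $e(y',t')\le t'\delta_0/2$.

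### 3.1. Computing an Exact Minimizer

Fix $t$. If $g(y,t)=0$, stop. Otherwise, take the active set

$$J=\{i:\ r_i(y)\le\|g\|/(4\sqrt n)\}, \tag{5}$$

and let $h$ be the minimum-norm solution of

$$(AW_JA^T)h=-(AW_Jr(y)+tb). \tag{6}$$

The next iterate is $y'=y+\alpha h$, where $\alpha$ minimizes $H(y+\alpha h,t)$ over $[0,1]$. Reference 1 uses $J=I(y)$ and does not restrict $\alpha$ to $[0,1]$.

**Lemma 3.1.** Let $0<e(y,t)<t\delta$. Then (6) is consistent, and:

(a) $e(y',t)\le\big(1-1/(8\chi^4)\big)e(y,t)$ and $\|y'-y\|\le\frac54\chi^2e(y,t)$.

(b) If $r_i(y')\ge0$ for all $i\notin J$, then $\|g(y',t)\|\le3\|(r_J(y+h))_+\|$.

**Proof.** Since $J\supseteq I(y)$, Theorem 2.1 shows that $J$ is feasible. So (6) is consistent. Put

$$p=(r_J(y))_+,\qquad f=A_Jr(y)+tb=g+Ap,\qquad z=A_J^Th,\qquad\lambda=\|z\|.$$

By (5), $\|p\|\le\|g\|/4$, and so $\frac34\|g\|\le\|f\|\le\frac54\|g\|$. We have $z=-A_J^+f$ and $h\in\operatorname{range}A_J$. With Lemma 2.2, this gives

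$$\|f\|\le\lambda\le\chi\|f\|,\qquad\|h\|\le\chi\lambda,\qquad\|p\|\le\lambda/3,\qquad f^Th=-\lambda^2. \tag{7}$$

The bound on $\|y'-y\|$ follows. Moreover,

$$g^Th=-\lambda^2-p^Tz\le-\tfrac23\lambda^2.$$

Hence the step length $2/(3\chi^2)$ already decreases $H$ by at least

$$\frac{2\lambda^2}{9\chi^2}\ge\frac{\|g\|^2}{8\chi^2}\ge\frac{e^2}{8\chi^4}.$$

Thus $e(y',t)^2\le\big(1-1/(4\chi^4)\big)e(y,t)^2$. This proves (a) and shows that $\alpha>0$.

For (b), put $p'=(r_J(y'))_+$ and $\pi=\|(r_J(y+h))_+\|$. The hypothesis and the convexity of the positive part give

$$g(y',t)=(1-\alpha)f-Ap',\qquad\|p'\|\le(1-\alpha)\lambda/3+\pi .$$

If $\alpha<1$, then $g(y',t)^Th=0$, which reads $(1-\alpha)\lambda^2=-z^Tp'$. Hence $(1-\alpha)\lambda\le\|p'\|$, and this also holds for $\alpha=1$. It follows that $\|p'\|\le\frac32\pi$ and

$$\|g(y',t)\|\le(1-\alpha)\lambda+\|p'\|\le3\pi.\qquad\square$$

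Linear convergence alone does not bound the number of steps, because the residuals at a minimizer can be nonzero and arbitrarily small. The next theorem removes all dependence on their size.

**Theorem 3.1.** Started from $y_0$ with $e(y_0,t)<t\delta$, the iteration stops at an exact minimizer $\bar y$ of $H(\cdot,t)$ after at most

$$N=(n+1)(n+1+M),\qquad M=\lceil8\chi^4\ln(88n\chi^8)\rceil,$$

steps. Furthermore, $\|\bar y-y_0\|\le10\chi^6e(y_0,t)$.

**Proof.** Let $y_k,e_k,g_k,J_k,h_k$ be the quantities at step $k$. If the iteration stops, continue $y_k$ as a constant sequence. By Lemma 3.1(a), $y_k$ converges to a minimizer $\bar y$, and summing the step lengths gives

$$\|y_k-\bar y\|\le10\chi^6e_k. \tag{8}$$

Put $\rho=r(\bar y)$ and

$$S_k=\{i:\ |\rho_i|\le11\chi^6e_k\}.$$

These sets decrease with $k$. Fix $k$ and let $\varepsilon=\|\rho_{S_k}\|$. By (5) and (8), at every step $l\ge k$ an index $i\notin S_k$ belongs to $J_l$ if and only if $\rho_i<0$.

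We first show that, at every step $l\ge k$,

$$\|(r_{J_l}(y_l+h_l))_+\|\le2\chi\varepsilon. \tag{9}$$

Write $J=J_l$ and $v=r_J(y_l+h_l)-\rho_J$, so that $v\in\operatorname{range}A_J^T$. Equation (6) gives $A_Jr(y_l+h_l)=-tb=-A\rho_-$. Therefore

$$A_Jv=-A\big[(\rho_+)_J+(\rho_-)_{J^c}\big].$$

The vector in brackets is supported in $S_k$ and has norm at most $\varepsilon$. So $\|v\|\le\chi\varepsilon$ by Lemma 2.2. Since $\|(\rho_+)_J\|\le\varepsilon$, inequality (9) follows.

Next we show that

$$e_{k+n+1}\le8\sqrt n\,\chi^2\varepsilon. \tag{10}$$

Suppose not. By Theorem 2.1, $\|g_l\|>8\sqrt n\,\chi\varepsilon$ for $k\le l\le k+n+1$. Let

$$D_l=\{i:\ r_i(y_l)\le2\chi\varepsilon\},$$

and take $k\le l\le k+n$. By (5), $D_l\subseteq J_l$. The point $y_{l+1}$ lies between $y_l$ and $y_l+h_l$, so (9) gives $D_l\subseteq D_{l+1}$. Since $\|g_{l+1}\|>6\chi\varepsilon$, Lemma 3.1(b) and (9) yield an index $i\notin J_l$ with $r_i(y_{l+1})<0$. Thus the inclusion is strict. There cannot be $n+1$ successive strict inclusions, so (10) holds.

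If $\varepsilon=0$, the iteration has stopped by step $k+n+1$. Otherwise some $j\in S_k$ has $|\rho_j|\ge\varepsilon/\sqrt n$. By (10), Lemma 3.1(a), and the choice of $M$,

$$11\chi^6e_{k+n+1+M}<\varepsilon/\sqrt n .$$

Hence $j\notin S_{k+n+1+M}$. So every block of $n+1+M$ steps either ends the iteration or removes an index from $S_k$. There are at most $n+1$ blocks. □

### 3.2. Reducing the Parameter

Let $y$ minimize $H(\cdot,t)$, and put $x=x_t$. We construct a polygonal path $y(\tau)$ as $\tau$ decreases from $t$. Start with $\tau_1=t$, $y(\tau_1)=y$, and $J_1=I(y)$. On segment $k$, let $d_k$ be the minimum-norm solution of

$$(AW_{J_k}A^T)d=b, \tag{11}$$

and set

$$y(\tau)=y(\tau_k)+(\tau_k-\tau)d_k.$$

The segment ends at the largest $\tau_{k+1}\in(0,\tau_k)$ at which a residual outside $J_k$ vanishes. All such indices are added to form $J_{k+1}$. If there is no such value, the segment continues to $\tau=0$.

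No index is ever removed, so there are at most $n$ segments. Each $J_k$ contains the support of $x$ and is therefore feasible, which makes (11) consistent. On segment $k$, the residuals outside $J_k$ are nonnegative.

On segment $k$, define

$$w(\tau)=\big(r(y(\tau))+\tau x\big)_{J_k}.$$

We have $w(t)=0$. The function $w$ is continuous, because an entering index has $r_i=x_i=0$. There are two outcomes.

**Case A.** The equation $\|w(\tau)\|=\tau\delta_0/2$ has no root in $(0,t)$. Then $w(0)=0$ by continuity. So $y(0)$ is feasible in (D) and complementary to $x$. The algorithm stops with the optimal pair $(x,y(0))$, and $x=x^*$ by Lemma 2.1(iii).

**Case B.** Otherwise, let $t'$ be the largest root and put $y'=y(t')$. The Newton iteration is restarted from $y'$ with parameter $t'$.

**Lemma 3.2.** In Case B, let $J$ be the index set of the last segment used. Then:

(a) $e(y',t')\le t'\delta_0/2$ and $\|r_J(y')\|\le2\gamma t'$.

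(b) $\|y'-y\|\le\chi\gamma(t-t')$.

(c) $t'\delta_0/2\le\gamma(t-t')$.

(d) $\|r_J(\tilde y)\|\ge t'\delta_0/2$ for every $\tilde y\in\mathbb R^m$.

**Proof.** Part (a) follows from (4), the definition of $t'$, and the inequalities $\|x\|\le\gamma$ and $\delta_0\le\gamma$. Part (b) follows from

$$\|d_k\|\le\chi\|A_{J_k}^+b\|\le\chi\|x\|.$$

For (c) and (d), let $\Pi_k$ be the orthogonal projection onto $\{v:Av=0,\ v=v_{J_k}\}$, and put $\Pi_0=0$. These subspaces are nested. Hence the operators $Q_k=\Pi_k-\Pi_{k-1}$ are projections onto mutually orthogonal subspaces.

The identity $A_{J_k}r(y(\tau))=-\tau b$ holds at $\tau=t$. It is preserved along each segment by (11), and at each breakpoint because the entering residuals vanish. So $Aw(\tau)=0$. Since $\Pi_kW_{J_k}=\Pi_k$ and $\Pi_kA^T=0$, on segment $k$ we have

$$w(\tau)=\Pi_kw(\tau)=\Pi_k(c+\tau x).$$

The continuity of $w$ and the equation $w(t)=0$ now give $Q_l(c+\tau_lx)=0$ for every $l\le k$. Thus $w$ has the two orthogonal expansions

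$$w(\tau)=-\sum_{l\le k}(\tau_l-\tau)\,Q_lx=\sum_{l\le k}\Big(1-\frac{\tau}{\tau_l}\Big)Q_lc. \tag{12}$$

The first gives $\|w(\tau)\|\le(t-\tau)\|x\|$. The second gives

$$\|w(\tau)\|\le\|\Pi_kc\|=\|\Pi_kr(\tilde y)\|\le\|r_{J_k}(\tilde y)\|.$$

Taking $\tau=t'$ proves (c) and (d). □

### 3.3. Reaching the Paths

Let $x^0$ be feasible in (P) with $\|x^0\|\le\gamma$; any vertex will do. Choose $t_0>0$ with $t_0\|x^0\|\ge\|c\|$, and let $q=\lceil4\|x^0\|/\delta_0\rceil$. Consider the costs

$$c^l=(l/q)\,c-(1-l/q)\,t_0x^0,\qquad l=0,\dots,q.$$

For the cost $c^0$, the point $y=0$ minimizes $H(\cdot,t_0)$, because $u(0)=t_0x^0$. Consecutive costs differ by at most $t_0\delta_0/2$ in norm.

Let $y$ be a minimizer for $c^l$, with primal point $x=u(y)/t_0$. Let $r'$ be its residual for $c^{l+1}$. If $x_i>0$ or $r_i'<0$, then

$$|r_i'+t_0x_i|\le|c_i^{l+1}-c_i^l|.$$

By (4), the error of $y$ for $c^{l+1}$ is at most $t_0\delta_0/2$, so Theorem 3.1 applies. After $q$ runs of the Newton iteration we have a minimizer $y_0$ of $H(\cdot,t_0)$ for the cost $c$.

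### 3.4. Iteration Bound

We can now state the main result.

**Theorem 3.2.** Suppose that $A$ has rank $m$, $\|A\|\le1$, $b\ne0$, and (P) is solvable. Let a feasible $x^0$ with $\|x^0\|\le\gamma$ and a number $\delta_0\in(0,\delta]$ be given, and put $\omega=\gamma/\delta_0$. Then the algorithm of this section stops with $x^*$ and an optimal solution of (D). Case B occurs at most

$$R=n\big(1+3\omega\ln(36\sqrt n\,\chi^6\omega)\big)$$

times. The total number of linear systems solved is at most

$$(\lceil4\omega\rceil+R)N+n(R+1)=O\big(n^3\chi^4\omega\log^2(2n\chi\omega)\big).$$

For any prescribed $\bar t>0$, the point $x_{\bar t}$ and a minimizer of $H(\cdot,\bar t)$ can be computed exactly within a bound of the same order.

**Proof.** Suppose that Case B occurs at least $K$ times. For $1\le k\le K$, let the $k$th occurrence produce $t_k$, the starting point $y_k'$, and the index set $J(k)$. Let $y_k$ be the minimizer then computed. By Theorem 3.1 and Lemma 3.2(a),

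$$\|y_k-y_k'\|\le5\chi^6\delta_0t_k .$$

With Lemma 3.2(b) and (c), this gives

$$\|y_k-y_{k-1}\|\le11\chi^6\gamma\,(t_{k-1}-t_k).$$

Summing, we obtain $\|y_K-y_k'\|\le16\chi^6\gamma t_k$. By Lemma 3.2(a) and (d), it follows that

$$t_k\delta_0/2\le\|r_{J(k)}(y_K)\|\le18\chi^6\gamma t_k .$$

So each $k$ has an index $j$ with

$$\frac{\delta_0}{2\sqrt n}\,t_k\le|r_j(y_K)|\le18\chi^6\gamma\,t_k . \tag{13}$$

The vector $r(y_K)$ does not depend on $k$. For a fixed $j$, the values $t_k$ satisfying (13) therefore lie in an interval whose endpoints have ratio $36\sqrt n\,\chi^6\omega$. By Lemma 3.2(c) and $\omega\ge1$,

$$\ln(t_{k-1}/t_k)\ge\ln\big(1+1/(2\omega)\big)\ge1/(3\omega).$$

Hence each $j$ serves at most $R/n$ values of $k$, and $K\le R$. Case A must therefore occur.

There are at most $q+R$ Newton runs, with $q\le\lceil4\omega\rceil$, and each solves at most $N$ systems. There are at most $R+1$ reductions, and each solves at most $n$ systems. This proves the bound.

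For the last assertion, choose $t_0\ge\bar t$ and interrupt the reduction in which $\tau$ reaches $\bar t$. At that point $\|w(\bar t)\|\le\bar t\delta_0/2$. By (4) and Theorem 3.1, one more Newton run suffices. □

## 4. The Original Algorithm on Integer Data

We now return to the algorithm of Ref. 1, which needs neither $x^0$ nor $\delta_0$. Its Newton step uses (6) with $J=I(y)$. If the system is consistent, $h$ is its minimum-norm solution. If not, $h$ is the projection of $-g$ onto the null space of $AW_JA^T$. The line search is exact over $\alpha\ge0$.

At a minimizer $y$, the algorithm solves (11) for $d$ with the index set $I(y)$. It stops if the gap $c^Tx_t+b^T(y+td)$ is zero and $y+td$ is feasible in (D). Otherwise it moves to $y+(t-t')d$ with a parameter $t'<t$. If the gap is zero (Case 1), $t'$ is the first value at which a new residual vanishes. If the gap is nonzero (Case 2), $t'\le0.9t$ is chosen by a bisection rule.

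We allow any rule in Case 2, but impose three restrictions of our own.

(R1) The algorithm starts at $y=0$, with $t$ the least power of two that is at least $\max\{1,\|c\|/\|b\|\}$.

(R2) The vector $d$ is the minimum-norm solution of (11).

(R3) In Case 2, $0.1t\le t'\le0.9t$, and $t'$ is a power of two times an integer in $[1,2^\nu]$, for a fixed precision $\nu$.

Let $A=A^\circ/a$ and $b=b^\circ/a$, where $A^\circ,b^\circ,c$ are integral and $a\ge\|A^\circ\|$. Let $\bar\chi$ be the largest norm of the inverse of any basis matrix of $A$. Let $\bar\delta$ be the least positive distance from $b$ to a subspace $\operatorname{range}A_J$. Put

$$\bar\omega=\gamma/\bar\delta,\qquad L=m\log(2a)+\log(2+\|c\|+\gamma+\bar\chi+\bar\omega).$$

The proof of Lemma 2.2 gives $\|A_J^+\|\le\bar\chi$ for every $J$. Clearly $\chi\le\bar\chi$. Also $\bar\delta\le\delta$, because the point of a finitely generated cone nearest to $b$ is the projection of $b$ onto the span of some of the generators.

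**Theorem 4.1.** Under the standing assumptions, with integer data and (R1)–(R3), the algorithm of Ref. 1 stops with $x^*$ and a solution of (D) after solving

$$O\big(L(n+\bar\chi^4\bar\omega^2+\bar\chi^4L)\big)$$

linear systems.

**Proof.** Let $\Pi_J$ be the orthogonal projection onto $\{v:Av=0,\ v=v_J\}$. Whenever (6) is consistent,

$$r_J(y+h)=\Pi_Jc-tA_J^+b. \tag{14}$$

Let $F$ consist of a maximal independent set of rows of $A^\circ_J$. The vectors $\Pi_Jc$ and $A_J^+b$ in (14) have the common denominator $\det(FF^T)\le a^{2m}$.

*Number of reductions.* At a minimizer, with $J=I(y)$, we have $A_Jr(y+td)=0$ and hence $r_J(y+td)=\Pi_Jc$. Since $x_t=-r_J(y)/t$, the gap equals

$$x_t^Tr(y+td)=-\|\Pi_Jc\|^2/t.$$

In Case 2, therefore,

$$a^{-2m}\le\|\Pi_Jc\|\le\|r_J(y)\|\le\gamma t.$$

The initial parameter is at most $2\max\{1,a\|c\|\}$. So Case 2 occurs $O(L)$ times.

In Case 1, the residuals in $J$ are multiplied by $t'/t$ and the others stay nonnegative. The new point is already a minimizer, with a larger active set. So at most $n$ such steps occur in a row, and they need no Newton steps.

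Newton steps are thus taken only at parameters given by (R1) or (R3). These are at least $\min\{1,a^{-2m}/(10\gamma)\}$, so their denominators are $2^{O(L)}$. Hence every nonzero entry of (14) has absolute value at least some $\varepsilon_0=2^{-O(L)}$.

*Starting errors.* At the initial point, (4) with $x=x^*$ gives $e\le\|c\|+\gamma t\le2\gamma t$. After Case 2, apply (4) with $x=x_t$, taking for $J$ the union of the two supports. Since $\|d\|\le\bar\chi\gamma$,

$$e\le(t-t')\|A^Td-x_t\|\le18\bar\chi\gamma t'.$$

So every Newton run starts with $e\le18\bar\chi\gamma t$, where $t$ now denotes its parameter.

*Length of a run.* If (6) is consistent, then (7) holds with $p=0$ and with $\bar\chi$ in place of $\chi$. The step then reduces $e^2$ by at least $\|g\|^2/\bar\chi^2$. If (6) is inconsistent, $-h/t$ is the component of $b$ orthogonal to $\operatorname{range}A_J$. Then $g^Th=-\|h\|^2$, and $e^2$ falls by at least $\|h\|^2\ge t^2\bar\delta^2$.

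It follows that at most $324\bar\chi^4\bar\omega^2$ steps have $\|g\|\ge t\bar\delta$. By Theorem 2.1, every other step has a consistent system and multiplies $e^2$ by at most $1-\bar\chi^{-4}$. After $O(\bar\chi^4\bar\omega^2+\bar\chi^4L)$ steps, we therefore have

$$e<\min\{t\bar\delta,\ \varepsilon_0/\bar\chi\}.$$

From then on, since $r_J(y)\le0$,

$$\|(r_J(y+h))_+\|\le\lambda\le\bar\chi e<\varepsilon_0,$$

and so $r_J(y+h)\le0$. If $y+h$ violates no constraint outside $J$, it is a minimizer and the run ends. Otherwise the directional derivative at $\alpha=1$ is positive, so $\alpha<1$ and all indices of $J$ stay active. A new constraint must then be violated at $y+\alpha h$, since the derivative there would otherwise be $-(1-\alpha)\lambda^2<0$. The active set thus grows at each step, and the run ends within $n+1$ further steps. □

## 5. Special Classes and Comparisons

### 5.1. Polynomial Cases

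In each corollary, $A^\circ x=b^\circ$ is the system before division by $a$, and the standing assumptions remain in force.

**Corollary 5.1.** Let $A^\circ$ and $b^\circ$ be integral, with all subdeterminants of $A^\circ$ at most $\Delta$ in absolute value. For every real $c$ such that (P) is solvable, the algorithm of Section 3 needs a number of linear systems polynomial in $n$, $\Delta$, and $\|b^\circ\|$. This includes finding $x^0$. For integral $c$, the bound of Theorem 4.1 is polynomial in these quantities and $\log(2+\|c\|)$.

**Proof.** Take $a=n\Delta$. Cramer's rule gives $\bar\chi\le mn\Delta^2$ and $\gamma\le m\Delta\|b^\circ\|$.

A subspace spanned by columns and missing $b^\circ$ lies in a hyperplane spanned by columns and missing $b^\circ$. That hyperplane has an integral normal with entries at most $\Delta$ in absolute value. Hence $\bar\delta\ge1/(mn\Delta^2)$, and we take this value as $\delta_0$.

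Theorem 4.1 with $c=0$ supplies the least-norm feasible point, which serves as $x^0$. □

This covers assignment problems, shortest-path problems, and transportation problems with uniform marginals. Since $x_t$ is the projection of $-c/t$ onto the feasible set, the last part of Theorem 3.2 also covers exact projection onto the doubly stochastic matrices.

**Corollary 5.2.** For a discounted Markov decision problem with $m$ states, $n$ actions, and discount factor $\theta\in[0,1)$, the bound (2) is polynomial in $n$ and $1/(1-\theta)$, uniformly in the costs and transition probabilities.

**Proof.** Here $b^\circ$ is the all-ones vector. The column of an action of state $i$ is the $i$th unit vector minus $\theta$ times a probability vector. Take $a=2\sqrt n$.

If $J$ contains no action of some state $i$, every vector in the cone of $A^\circ_J$ has a nonpositive $i$th entry. That cone is then at distance at least 1 from $b^\circ$. Otherwise $J$ contains a policy. By the Neumann series, the inverse of a policy matrix is nonnegative, with column sums $1/(1-\theta)$. So $J$ is feasible, and the feasible bases are exactly the policies. Hence

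$$\chi\le\frac{2\sqrt{mn}}{1-\theta},\qquad\gamma\le\frac m{1-\theta},\qquad\delta\ge\delta_0:=\frac1{2\sqrt n}.$$

Any policy provides $x^0$. □

**Corollary 5.3.** Suppose that the feasible set is bounded and that the basic variables of all feasible bases lie in a known interval $[\mu,\kappa\mu]$ with $\mu>0$. Given a feasible basis, premultiply the system by its inverse. Then the bound (2) is polynomial in $n$ and $\kappa$.

**Proof.** Along an edge, the entering variable reaches at least $\mu$, and no variable changes by more than $\kappa\mu$. So all entries of all feasible simplex tableaux are at most $\kappa$ in absolute value. We may take $a=n\kappa$. The inverse of each feasible basis matrix of $A^\circ$ is a submatrix of a tableau and has norm at most $m\kappa$. Hence $\chi\le mn\kappa^2$. Also $\gamma\le\sqrt m\,\kappa\mu$.

Let $\|b'-b^\circ\|<\mu/(m\kappa)$. Every feasible basis for $b^\circ$ is strictly feasible for $b'$. The vertices that these bases define for $b'$ are closed under adjacency, since each neighboring basis remains strictly feasible. The graph of a polytope is connected, so there are no other vertices. Thus any set of columns whose cone contains $b'$ includes a feasible basis for $b^\circ$. This gives $\delta\ge\delta_0:=\mu/(mn\kappa^2)$. □

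### 5.2. Relation to Other Methods

Theorem 3.2 bounds the work of the penalty method and does not improve the complexity of linear programming itself. The methods of Tardos (Ref. 14) and of Vavasis and Ye (Ref. 19) depend only on the logarithm of a matrix condition number. Li, Tang, and Fang (Ref. 20), improving a 2026 algorithm of OpenAI, give a strongly polynomial algorithm for all linear programs. In the settings of Corollaries 5.2 and 5.3, the simplex bounds of Refs. 11 and 12 have lower degree than ours. Those simplex bounds concern an optimal vertex, whereas Theorem 3.2 yields the least-norm solution and any prescribed point $x_t$ of the path.

The quantities $\chi$ and $\omega$ enter (2) polynomially and can be exponential in the input length. We count linear systems in exact arithmetic, with square roots allowed, and do not bound the bit length of the iterates. We do not know whether Theorem 3.1 holds for degenerate problems without the tolerance in (5).
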